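# Quadratic Convergence of Differential Dynamic Programming by Completion of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Murray and Yakowitz that differential dynamic programming (DDP) converges locally at a quadratic rate. The setting is an unconstrained, finite-horizon, discrete-time control problem with three times continuously differentiable data. The proof rests on one identity: up to a constant, the cost of any policy is a quadratic form in its deviations from the DDP feedback laws, plus the Taylor remainders discarded in the backward run. Differentiating this identity at the solution gives the key estimate.

States and controls may be vectors. The result covers every local minimum with nonsingular Hessian and, more generally, every stationary policy at which the DDP step is defined. An example shows that, at a saddle point, a nonsingular Hessian alone is not enough.

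**Key Words.** Optimal control, differential dynamic programming, Newton's method, completion of squares, quadratic convergence.

## 1. Introduction

The problem under study is to choose a policy $u=(u_1,\dots,u_n)$, with $u_i\in\mathbb R^m$, that minimizes

$$V(u)=\sum_{i=1}^n L_i(x_i,u_i),\tag{1}$$

where the states $x_i\in\mathbb R^d$ obey

$$x_1=\bar x_1,\qquad x_{i+1}=f_i(x_i,u_i),\quad i=1,\dots,n-1.\tag{2}$$

Throughout, $L_i$ and $f_i$ are of class $C^3$, and $\mathcal V$ denotes the Hessian of $V$. A policy $u^*$ is stationary if $\nabla V(u^*)=0$. One full DDP step replaces a nominal policy $\bar u$ by a successor $u^D$. Quadratic convergence means that, for all $\bar u$ near $u^*$, this step is defined and

$$\|u^D-u^*\|\le C\,\|\bar u-u^*\|^2.\tag{3}$$

Estimate (3) is the main result of Murray and Yakowitz (Ref. 1, Theorem 4.1). They state it for a stationary policy with nonsingular Hessian, having assumed a local minimum in their Section 1 and positive definiteness of the matrices that DDP inverts in their Section 2. Either assumption suffices for the proof given here. In fact, it is enough that $u^*$ be stationary and that the DDP step be defined at $u^*$, which (3) requires in any case.

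Section 2 recalls the algorithm, and Section 3 introduces two pieces of notation. Section 4 contains the proof and two corollaries. Section 5 shows that the theorem becomes false if only stationarity and a nonsingular Hessian are assumed.

DDP is due to Mayne (Ref. 2) and was developed by Jacobson and Mayne (Ref. 3). One line of convergence proofs compares it with another method. Ref. 1 applies Gaussian elimination to the Newton system, constructs an intermediate policy, and estimates its distance from both successors. Pantoja (Ref. 4) and Dunn and Bertsekas (Ref. 5) found stagewise forms of Newton's method, which allow two backward recursions to be compared term by term. Later comparisons with Newton or Gauss–Newton steps appear in Refs. 6–9.

A second line, closer to this paper, argues directly. Shoemaker and Liao (Ref. 10) gave a proof based on the principle of optimality; for that report we rely on the description in Ref. 8. In Refs. 11 and 12, which also allow constraints, the main point is that the solution satisfies the computed feedback laws up to a second-order error. Pavlov, Shames, and Manzie (Ref. 11, Eq. (16)) obtain this by an appeal to Taylor's theorem. However, the function they expand contains a value model that itself changes with the nominal policy, and a further argument is needed to control that change. Xu, Gould, and Shames (Ref. 12, Proposition 1) use a backward induction comparing costates with value models, for a variant of DDP with modified second-order terms. Both papers assume the stagewise definiteness conditions they need.

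Here the same estimate follows from differentiating one identity, and that identity also yields the stagewise definiteness at a local minimum with nonsingular Hessian. No comparison method, costates, or backward propagation of error estimates are needed. The final passage from the estimate to (3) is the forward induction of Refs. 11 and 12.

The devices behind the identity are classical. Completion of squares is standard in linear-quadratic control (Ref. 13, Chapter 8). Adding a telescoping sum of functions of the state to the cost underlies Krotov's method (Ref. 14), and Mayne used exact formulas for cost differences to derive DDP algorithms (Ref. 15). The contribution here is to apply these devices to the quadratics that DDP computes, keep the remainders, and read off the rate.

## 2. The DDP Iteration

Let $\bar u$ be the nominal policy, let $\bar x$ be its trajectory, and put $\bar z_i=(\bar x_i,\bar u_i)$. At stage $i$, let $\mathrm{QP}$ denote the second-order Taylor polynomial about $\bar z_i$. Subscripts $x$ and $u$ indicate partial derivatives at $\bar z_i$. To treat all stages alike, set $f_n=0$ and $W_{n+1}=0$.

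For $i=n,\dots,1$, the backward run forms

$$F_i=L_i+W_{i+1}\circ f_i,\qquad Q_i=\mathrm{QP}(F_i),\qquad R_i=(Q_i)_{uu}.\tag{4}$$

We call $R_i$ the $i$th *pivot*. If it is nonsingular, then $Q_i(x_i,\cdot)$ has the unique stationary point

$$\phi_i(x_i)=\bar u_i+\alpha_i+\beta_i(x_i-\bar x_i),\qquad \alpha_i=-R_i^{-1}(Q_i)_u,\quad \beta_i=-R_i^{-1}(Q_i)_{ux},\tag{5}$$

and the run continues with the quadratic polynomial

$$W_i(x_i)=Q_i(x_i,\phi_i(x_i)).\tag{6}$$

The DDP step is *defined at* $\bar u$ if all $n$ pivots are nonsingular. The forward run then produces the successor by

$$x_1^D=\bar x_1,\qquad u_i^D=\phi_i(x_i^D),\qquad x_{i+1}^D=f_i(x_i^D,u_i^D).\tag{7}$$

This is the algorithm of Ref. 1, Eqs. (4)–(9). We have kept the constant terms of the Taylor polynomials, which have no effect on $\alpha_i$ or $\beta_i$.

## 3. Notation for Residuals and Remainders

Fix $\bar u$, and with it the functions in (4)–(6). For an arbitrary policy $u$, let $x_i(u)$ be the state given by (2), and put $z_i(u)=(x_i(u),u_i)$. The *residual*

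$$r_i(u)=u_i-\phi_i(x_i(u))\tag{8}$$

is the amount by which $u$ departs from the $i$th feedback law. When the step is defined, write $r=(r_1,\dots,r_n)$ and $R=\operatorname{diag}(R_1,\dots,R_n)$. Since $x_i(u)$ depends only on $u_1,\dots,u_{i-1}$, the Jacobian $r'(u)$ is lower triangular with ones on its diagonal.

The *remainder* at stage $i$ is $E_i=F_i-Q_i$. By Taylor's theorem,

$$E_i(z)=O(\|z-\bar z_i\|^3),\qquad \nabla E_i(z)=O(\|z-\bar z_i\|^2),\tag{9}$$

with constants determined by a bound for the third derivatives of $F_i$ on the segment from $\bar z_i$ to $z$.

## 4. Completion of Squares and Quadratic Convergence

**Outline of the Proof.** Lemma 4.1 expresses the cost through the residuals and remainders. Lemma 4.2 deduces that the step is defined at a local minimum with nonsingular Hessian. In Theorem 4.1, stationarity forces the residuals of $u^*$ to be of second order. The residuals of $u^D$ are zero, and (3) follows.

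**Lemma 4.1.** Let $0\le k\le n$, and suppose that the pivots $R_i$, $i>k$, are nonsingular. Then, along the trajectory of any policy,

$$\sum_{i>k}L_i(z_i)=W_{k+1}(x_{k+1})+\sum_{i>k}\left[\tfrac12 r_i^TR_ir_i+E_i(z_i)\right].\tag{10}$$

In particular, if the DDP step is defined at $\bar u$, then for every $u$,

$$V(u)=W_1(\bar x_1)+\tfrac12\,r(u)^TR\,r(u)+\sum_{i=1}^nE_i(z_i(u)).\tag{11}$$

**Proof.** Expanding the quadratic $Q_i(x_i,\cdot)$ about its stationary point $\phi_i(x_i)$ gives $Q_i(z_i)=W_i(x_i)+\frac12r_i^TR_ir_i$. Hence $F_i=Q_i+E_i$ reads

$$L_i(z_i)+W_{i+1}(x_{i+1})=W_i(x_i)+\tfrac12r_i^TR_ir_i+E_i(z_i).$$

On summing over $i>k$, the $W$ terms telescope, which gives (10). The case $k=0$ is (11). □

**Lemma 4.2.** If $u^*$ is stationary and $\mathcal V(u^*)$ is positive definite, then all pivots at $\bar u=u^*$ are positive definite.

**Proof.** Suppose this is known for the stages after $k$, a vacuous assumption when $k=n$. Fix $v\ne0$ in $\mathbb R^m$. Let $u(t)$ be the policy that agrees with $u^*$ before stage $k$, uses $u_k^*+tv$ at stage $k$, and afterwards follows the feedback $u_i=u_i^*+\beta_i(x_i-x_i^*)$. This is a $C^3$ curve with $u(0)=u^*$ and $\dot u(0)\neq0$.

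For $i>k$, the residual $r_i=-\alpha_i$ does not depend on $t$, and $E_i(z_i)=O(|t|^3)$ by (9). Thus (10) gives

$$V(u(t))=\text{const}+F_k(x_k^*,u_k^*+tv)+O(|t|^3).$$

Comparing the coefficients of $t^2$ and using $\nabla V(u^*)=0$, we get

$$v^TR_kv=\dot u(0)^T\,\mathcal V(u^*)\,\dot u(0)>0.\qquad\square$$

**Theorem 4.1.** Let $L_i$ and $f_i$ be of class $C^3$. Let $u^*$ be a local minimum of $V$ with nonsingular Hessian or, more generally, any stationary policy at which the DDP step is defined. Then there are a constant $C$ and a ball $U$ about $u^*$ such that, for every $\bar u\in U$, the step is defined and (3) holds. The DDP iterates from any starting policy in $U$ converge quadratically to $u^*$.

**Proof.** A nonsingular Hessian at a local minimum is positive definite. By Lemma 4.2, the step is therefore defined at $u^*$ in either case.

The backward run builds its coefficients from continuous functions of $\bar u$ by finitely many sums, products, and inversions of pivots. Hence the step is defined on a small closed ball $U$ about $u^*$, and $R^{-1}$, the $\beta_i$, and the coefficients of the $W_i$ are bounded there. By (4), the third derivatives of $F_i$ are then bounded on bounded sets, uniformly for $\bar u\in U$. Put $\varepsilon=\|\bar u-u^*\|$. All constants below are independent of $\bar u\in U$.

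Since $z_i(u^*)-\bar z_i=O(\varepsilon)$, (9) gives $\nabla E_i(z_i(u^*))=O(\varepsilon^2)$. Now hold $\bar u$ fixed and differentiate (11) at $u=u^*$:

$$0=\nabla V(u^*)=r'(u^*)^TR\,r(u^*)+O(\varepsilon^2).$$

The matrix $r'(u^*)$ has bounded entries and determinant one, so its inverse is bounded. Therefore

$$r(u^*)=O(\varepsilon^2).\tag{12}$$

Finally, (5), (7), and (8) give

$$u_i^D-u_i^*=\beta_i(x_i^D-x_i^*)-r_i(u^*).$$

So if $x_i^D-x_i^*=O(\varepsilon^2)$, then $u_i^D-u_i^*=O(\varepsilon^2)$. In turn $x_{i+1}^D-x_{i+1}^*=O(\varepsilon^2)$, because $f_i$ is Lipschitz on bounded sets. Starting from $x_1^D=x_1^*$, we obtain (3). Once $U$ is shrunk so that $C\varepsilon\le\frac12$ on it, the iterates stay in $U$ and converge to $u^*$. □

Identity (11) also explains two further findings of Ref. 1: the agreement with Newton's method for linear dynamics, and the stagewise test for definiteness. The idea of applying Newton's method to a cost parametrized through a feedback law appears in Hauser's projection operator method (Ref. 16).

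**Corollary 4.1.** If the DDP step is defined at $\bar u$, then it is exactly the Newton step for $V$ in the coordinates $w=r(u)$, which depend on $\bar u$. If in addition the $f_i$ are affine, it is the ordinary Newton step.

**Proof.** The map $r$ has a $C^3$ inverse, obtained by running (2) with $u_i=\phi_i(x_i)+w_i$. Put $\bar w=r(\bar u)$. By (9) and (11),

$$V(r^{-1}(w))=\text{const}+\tfrac12w^TRw+O(\|w-\bar w\|^3).$$

The Newton step from $\bar w$ therefore leads to $w=0$, and $r^{-1}(0)=u^D$. For affine dynamics $r$ is affine, and Newton's method is invariant under affine changes of coordinates. □

**Corollary 4.2.** Let $u^*$ be stationary. If the DDP step is defined at $\bar u=u^*$, then

$$\mathcal V(u^*)=r'(u^*)^TR\,r'(u^*),\tag{13}$$

so the Hessian is nonsingular. The Hessian is positive definite if and only if the step is defined at $u^*$ with positive-definite pivots.

**Proof.** Taking $\varepsilon=0$ in (12) gives $r(u^*)=0$. Differentiating (11) twice then yields (13). The last assertion follows from (13) and Lemma 4.2. □

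## 5. Example

This section is not needed for the proof. It shows that, at a saddle point with nonsingular Hessian, a singular pivot can destroy quadratic convergence even when every step actually taken is defined.

**Example 5.1.** Take $n=2$, scalar states and controls, and

$$L_1=0,\qquad f_1=u_1+u_1^2,\qquad L_2=x_2u_2+h(u_2),\qquad h(b)=\tfrac13b^3-\tfrac16b^4.$$

The origin is stationary, with nonsingular Hessian $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. At $\bar u=(a,b)$, the last pivot is $R_2=h''(b)=2b(1-b)$, which vanishes at the origin.

Let $(a,b)$ be small, with $b\ne0$. Use $y=a+a^2$ as a local coordinate in place of $a$, and put

$$p=bh''(b)-h'(b)=b^2-\tfrac43b^3,\qquad s=y-p,\qquad D=1+4y+2s.$$

The backward run gives

$$\phi_2(x)=\frac{p-x}{R_2},\qquad W_2(x)=\text{const}-\frac{(x-p)^2}{2R_2},\qquad R_1=-\frac{D}{R_2},\qquad \alpha_1=-\frac{(1+2a)s}{D}.$$

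Thus the step is defined, and the successor has coordinates

$$y^+=p+\kappa s^2,\qquad b^+=-\frac{\kappa s^2}{2b(1-b)},\qquad\text{where}\quad \kappa=\frac2D+\frac{1+4y}{D^2}=3+O(|y|+|s|).\tag{14}$$

Suppose that $b>0$ is small and $|y|\le4b^4$. Then $s=-p\,(1+O(b^2))$, so

$$y^+=p\,(1+O(b^2)),\qquad b^+=-\frac{3p^2}{2b(1-b)}\,(1+O(b^2)).$$

In particular, $b^+$ is nonzero and of order $b^3$. At the next step, $p^+=O(b^6)$ and $s^+=p\,(1+O(b^2))$. A second use of (14) gives

$$y^{++}=3b^4+O(b^5),\qquad b^{++}=b-b^2+O(b^3).$$

For small $b$, it follows that $0<b^{++}\le b-\frac12b^2$ and $|y^{++}|\le4(b^{++})^4$, so the argument repeats indefinitely. Every step is defined, and the iterates converge to the origin. However, $b^{++}/b\to1$, so the convergence is not even linear.

## 6. Conclusions

The backward run of DDP completes the square in the objective function, up to third-order remainders, and the forward run sets the resulting residuals to zero. For $C^3$ data, this gives local quadratic convergence at every stationary policy where the step is defined, and it shows that every local minimum with nonsingular Hessian is such a policy. The analysis concerns full steps on a fixed horizon. It does not address step-size rules, constraints, or the dependence of the constants on the number of stages.
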